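\documentclass[conference]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{example}{Running Example}

\newcommand{\xset}{\mathcal{S}}
\newcommand{\cset}{\mathcal{U}}
\newcommand{\target}{\mathcal{T}}
\newcommand{\constraint}{\mathcal{K}}
\newcommand{\RA}{\mathcal{RA}}
\newcommand{\Lim}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Conservativeness and Convergence of Discounted Reach-Avoid Sets through a One-Step Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reach-avoid reinforcement learning computes a time-discounted substitute for the set of states from which a system can reach a target without first failing.
It rests on a theorem of Hsu, Rubies-Royo, Tomlin and Fisac, which asserts that the discounted sets grow with the discount factor $\gamma$ and converge to the exact set in Hausdorff distance.
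We give a short, self-contained proof from one observation: discounting adds to each Bellman backup a nonnegative penalty proportional to $1-\gamma$.
The sign of the penalty gives nesting, and its size along one finite path gives convergence.
No case enumeration, infinitely nested payoff, or exchange of a limit with an optimization is needed.
The proof also identifies the limit set exactly.
This shows that the convergence assertion is false under its literal hypotheses, and supplies the correct ones: for a bounded reach-avoid set, convergence holds if and only if the value function has no local minimum of value zero outside the target.
Two one-dimensional examples show that neither this condition nor boundedness can be dropped.
\end{abstract}

\section{Introduction}

An autonomous robot usually has to complete a task and avoid failure while doing so.
The states from which it can do both form the \emph{reach-avoid set}.
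Hamilton-Jacobi analysis describes this set by the sign of a value function~\cite{fisac2015}, but computing that function on a grid is practical only in low dimensions.
Reinforcement learning scales further, and its convergence theory calls for a contractive Bellman backup.

Fisac et al.~\cite{fisac2019} obtained such a backup for safety problems by introducing a discount factor $\gamma<1$.
Hsu, Rubies-Royo, Tomlin and Fisac~\cite{hsu2021} extended the construction to reach-avoid problems.
Their main theorem~\cite[Thm.~1]{hsu2021} makes two assertions.
First, the discounted reach-avoid sets increase with $\gamma$.
Second, they converge to the exact set in Hausdorff distance as $\gamma\to1$, provided that this set has nonempty interior and the value function is nowhere locally constant on its zero level set.

Passing to the limit in the Bellman equation does not prove this, because the undiscounted equation can have several solutions~\cite{li2024}.
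The proof in~\cite{hsu2021} writes the discounted payoff of a trajectory as an infinitely nested expression, lets $\gamma\to1$ inside it, and exchanges the limit with the minimization over controls.
Nesting is argued separately, through four cases.
This is the only earlier proof of the theorem that we know.
The closest later argument, by Z.~Li et al.~\cite[Prop.~1]{li2023}, treats convergence of the values in games using the same nested expression.
J.~Li et al.~\cite{li2022,li2024} avoid the limit by changing the backup, so their results concern different sets.

Our tools are classical.
Comparing fixed points of monotone discounted operators goes back to Blackwell~\cite{blackwell1965} and Denardo~\cite{denardo1967} (see also~\cite[Ch.~2]{bertsekas2022}), and the present backup is noted to be monotone in~\cite[Thm.~2]{li2023}.
For a different discounted formulation, Akametalu et al.~\cite{akametalu2018} bound the discounting error using the time at which a trajectory attains its payoff.
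Our compactness step is the one in Dini's theorem; Xue and Ong~\cite{xue2026} also use compactness to select a common discount factor, for stochastic reach-avoid probabilities.
It is known that convergence of functions need not carry over to their level sets~\cite{camilli1999}, and that local extrema are an obstruction~\cite{roman1998}.

\emph{Contribution.}
We derive nesting and convergence from the two sides of a single one-step bound, \eqref{eq:key} below.
The proof uses no result of~\cite{hsu2021}.
Its only outside ingredients are Banach's fixed-point theorem, which defines the discounted value function, and the compactness of closed bounded sets in $\R^n$.

We prove the first assertion exactly as stated.
The second is false as literally stated (Section~\ref{sec:examples}), so we prove it in corrected form.
It suffices that the reach-avoid set be bounded and that ``nonempty interior'' hold near each of its points.
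In fact we obtain a necessary and sufficient condition, so every bounded instance in which the original conclusion is true is covered.
For unbounded sets, the same condition characterizes convergence on bounded subsets.

\section{Background}

\subsection{Reach-Avoid Values and Sets}

We use the discrete-time setting of~\cite{hsu2021}.
A control $u$ in a nonempty set $\cset$ sends a state $s\in\xset\subseteq\R^n$ to a state $s_+^u\in\xset$.
The dynamics are bounded, so the step lengths $\|s_+^u-s\|$ are bounded.
Two Lipschitz functions $l,g:\xset\to\R$ describe the target set $\target=\{l\le0\}$ and the constraint set $\constraint=\{g\le0\}$.
We write
\[
h:=\max\{l,g\},\qquad\text{so that}\quad \{h\le0\}=\target\cap\constraint .
\]
Inequalities between functions are pointwise.

A \emph{path} from $s_0$ is a finite sequence $p=(s_0,\dots,s_\tau)$, $\tau\ge0$, in which each $s_{k+1}$ is the successor of $s_k$ under some control.
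The payoff of a path and the value of a state are
\begin{align}
J(p)&:=\max\{g(s_0),\dots,g(s_{\tau-1}),h(s_\tau)\},\label{eq:payoff}\\
V(s)&:=\inf\{J(p): p\text{ is a path from }s\}.\label{eq:value}
\end{align}
This is the value function of~\cite{hsu2021}, with the choices of control sequence and arrival time combined into one infimum.
It satisfies $g\le V\le h$.
As in~\cite{hsu2021}, the reach-avoid set is $\RA=\{V\le0\}$.\footnote{One may instead define $\RA$ as the set of states having a path of nonpositive payoff. This set can be smaller when the infimum in~\eqref{eq:value} is not attained. Theorem~\ref{thm:main} holds for both definitions, since its proof uses only $\{h\le0\}\cup\{V<0\}\subseteq\RA\subseteq\{V\le0\}$.}

\begin{example}[1-D point particle]
Let $\xset=\R$, with a single control and $s_+=s-3$, the unit time step of $\dot s=-3$.
Fix $R\in[2,3]$ and take the signed distances $l(s)=|s|-1$ and $g(s)=|s|-R$, so that $h=l$.
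If $|s|>3$, then $V(s)\ge g(s)>0$.
If $|s|\le3$, paths with two or more steps have payoff at least $2\ge h(s)$, and hence
\[
V(s)=\min\big\{|s|-1,\ \max\{|s|-R,\ 2-s\}\big\}.
\]
Thus $\RA=[-1,1]\cup[2,R]$, and $V$ vanishes only at $\pm1$, $2$ and $R$.
\end{example}

\subsection{The Discounted Bellman Equation}

For $W:\xset\to\R$ and $\gamma\in[0,1)$, define
\begin{align}
B[W](s)&:=\min\Big\{h(s),\max\big\{g(s),\inf_{u}W(s_+^u)\big\}\Big\},\label{eq:B}\\
B_\gamma[W]&:=(1-\gamma)h+\gamma B[W].\label{eq:Bgamma}
\end{align}
These are the backups of~\cite{hsu2021}, rewritten by the distributive law $\max\{g,\min\{l,z\}\}=\min\{h,\max\{g,z\}\}$.
Infima, maxima and minima preserve order, and they increase by at most $m$ when their arguments do.
So, for every constant $m\ge0$,
\begin{equation}\label{eq:shift}
W\le W'+m\ \Longrightarrow\ B_\gamma[W]\le B_\gamma[W']+\gamma m.
\end{equation}

Since $h$ is Lipschitz and the steps are bounded, $B_\gamma[h]-h$ is bounded.
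By~\eqref{eq:shift}, $B_\gamma$ is therefore a contraction of the space $\{W: W-h\text{ is bounded}\}$, which is complete in the supremum distance.
Banach's theorem says that a contraction of a nonempty complete metric space has exactly one fixed point.
This fixed point is the discounted value function $V_\gamma$,\footnote{The choice of function space loses no solutions. Every solution of $W=B_\gamma[W]$ lies between $g$ and $h$. Two solutions thus differ at $s$ by at most $\gamma^k$ times the supremum of $h-g$ over the states $k$ steps from $s$. That supremum is $O(k)$, so they coincide.}
and the discounted reach-avoid set is $\RA_\gamma:=\{V_\gamma\le0\}$.

\section{The Effect of Discounting on Reach-Avoid Sets}

We state two propositions and then the theorem.
All three are proved in the Appendix.

\subsection{Time Discounting as a Penalty}

The form~\eqref{eq:B} shows that $g\le B[W]\le h$ for every $W$.
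Rearranging~\eqref{eq:Bgamma} gives the bound on which the proof rests:
\begin{equation}\label{eq:key}
\begin{gathered}
B_\gamma[W]=B[W]+(1-\gamma)\big(h-B[W]\big),\\
0\le h-B[W]\le h-g.
\end{gathered}
\end{equation}
A discounted backup is thus an exact backup plus a penalty.
The penalty is nonnegative and shrinks as $\gamma$ grows, which orders the value functions.

\begin{proposition}[Ordered Values]\label{prop:order}
If $0\le\gamma_1\le\gamma_2<1$, then $V\le V_{\gamma_2}\le V_{\gamma_1}\le h$.
\end{proposition}

The penalty is also at most $(1-\gamma)(h-g)$, and a path pays it only finitely many times.

\begin{proposition}[Path Bound]\label{prop:path}
For every $\gamma\in[0,1)$ and every path $p=(s_0,\dots,s_\tau)$,
\[
V_\gamma(s_0)\le J(p)+(1-\gamma)\sum_{k<\tau}(h-g)(s_k).
\]
\end{proposition}

\subsection{The Limit of the Discounted Sets}

Write $d(s,A)$ for the distance from $s$ to a set $A$, with $d(s,\emptyset)=\infty$.
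If $A\subseteq\RA$ and $\RA\neq\emptyset$, the Hausdorff distance is $d_H(A,\RA)=\sup_{s\in\RA}d(s,A)$.

\begin{theorem}[Conservativeness and Convergence]\label{thm:main}
Let $\Lim:=(\target\cap\constraint)\cup\{V<0\}$.
\begin{enumerate}
\item[(a)] If $0\le\gamma_1\le\gamma_2<1$, then $\RA_{\gamma_1}\subseteq\RA_{\gamma_2}\subseteq\RA$.
Moreover, $\bigcup_{\gamma<1}\RA_\gamma=\Lim$.
\item[(b)] As $\gamma\to1$, $d(\cdot,\RA_\gamma)\to0$ uniformly on bounded subsets of $\RA$ if and only if $\Lim$ is dense in $\RA$.
In particular, when $\RA$ is nonempty and bounded, this density is equivalent to $d_H(\RA_\gamma,\RA)\to0$.
\item[(c)] The set $\Lim$ is dense in $\RA$ whenever the interior of $\RA$ is dense in $\RA$ and $V$ is nowhere locally constant on its zero level set.
\end{enumerate}
\end{theorem}

Since $g\le V$, we have $\RA\subseteq\constraint$, so $\RA$ is bounded whenever the constraint set is.
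Also, because $\target\cap\constraint$ is closed in $\xset$, a point of $\RA$ lies outside the closure of $\Lim$ exactly when it lies outside $\target$ and $V\ge0$ near it.
The density condition therefore says that \emph{$V$ has no local minimum of value zero at a point of $\RA\setminus\target$}.
The proof in~\cite{hsu2021} infers from its hypotheses that every point of $\RA$ has points of negative value arbitrarily close to it.
That property implies the density condition, but it does not follow from those hypotheses.

\begin{example}[1-D point particle]
Here $\Lim=[-1,1]\cup(2,R)$.
This set is dense in $\RA=[-1,1]\cup[2,R]$ when $R>2$, and is not when $R=2$.
The discounted sets converge to $\RA$ exactly when $R>2$.
\end{example}

\section{Counterexamples and Validation}\label{sec:examples}

Both counterexamples below have constant dynamics and Lipschitz margins, and satisfy the hypotheses of~\cite[Thm.~1]{hsu2021}.
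They play no part in the proof of Theorem~\ref{thm:main}.

\subsection{1-D Point Particle: Nonempty versus Dense Interior}

Take $R=2$ in the running example.
Then $\RA=[-1,1]\cup\{2\}$ is compact and has nonempty interior.
The function $V$ has only three zeros, so it is locally constant at none of them.
Yet $\RA_0=\{h\le0\}=[-1,1]=\Lim$, and Theorem~\ref{thm:main}(a) gives
\[
d_H(\RA_\gamma,\RA)=1\qquad\text{for every }\gamma<1.
\]
The state $2$ does reach the target safely in one step, but it has no margin with which to absorb the penalty.
Indeed, \eqref{eq:Bgamma} gives directly $V_\gamma(2)\ge(1-\gamma)h(2)+\gamma g(2)=1-\gamma>0$.

\subsection{1-D Point Particle: Bounded versus Unbounded Sets}

Keep $s_+=s-3$, and now let $g\equiv-1$ and $l(s)=\max\{-1,\min\{1,s\}\}$.
Every trajectory eventually has $l=-1$.
Hence $V\equiv-1$, the zero level set is empty, and $\Lim=\RA=\R$.
Since $-1\le V_\gamma\le1$, the Bellman equation at any $s\ge1$ reads
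\[
1-V_\gamma(s)=\gamma\big(1-V_\gamma(s-3)\big).
\]
It follows that $V_\gamma(s)\ge1-2\gamma^k$ for $s\ge3k$ and integers $k\ge1$.
Each $\RA_\gamma$ is therefore bounded above, and $d_H(\RA_\gamma,\RA)=\infty$ for every $\gamma<1$.

The obstruction here is unbounded travel time.
When travel times are controlled, Proposition~\ref{prop:path} gives a global estimate.
Suppose that $h-g\le M$.
Any state having a path with at most $N$ steps and payoff at most $-\epsilon$ then lies in $\RA_\gamma$ as soon as $(1-\gamma)NM\le\epsilon$.
If every point of $\RA$ is within $\delta$ of such a state or of $\target\cap\constraint$, then $d_H(\RA_\gamma,\RA)\le\delta$ for these $\gamma$, whether or not $\RA$ is bounded.
We do not claim that this sufficient condition is necessary.

\section{Conclusion}

We have proved the nesting and convergence of discounted reach-avoid sets from the one-step bound~\eqref{eq:key}.
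Compared with the argument of~\cite{hsu2021}, the four cases reduce to $B[W]\le h$, which can be read off~\eqref{eq:B}.
One finite sum replaces the infinitely nested payoff, its limit, and the exchange of that limit with a minimization.
Of the undiscounted Bellman equation, only the easy inequality $V\le B[V]$ is used.
The proof needs no optimal control, no continuity of $V$, and no uniform convergence of $V_\gamma$.
It also shows which states annealing the discount factor never recovers: those of value exactly zero outside the target.

\appendices
\section{Proofs}

We begin with the lower bound on the penalty.

\begin{proof}[Proof of Proposition~\ref{prop:order}]
We have $B_\gamma[W]\le h$ for every $W$, so $V_\gamma\le h$.
Next,
\begin{equation}\label{eq:compare}
W\le B_\gamma[W]\ \Longrightarrow\ W\le V_\gamma .
\end{equation}
Indeed, $W\le h$ and $h-V_\gamma$ is bounded, so there is a least $m\ge0$ with $W\le V_\gamma+m$.
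By~\eqref{eq:shift}, $W\le B_\gamma[W]\le V_\gamma+\gamma m$.
Hence $m\le\gamma m$, and $m=0$.

By~\eqref{eq:key}, $V_{\gamma_2}=B_{\gamma_2}[V_{\gamma_2}]\le B_{\gamma_1}[V_{\gamma_2}]$, so~\eqref{eq:compare} gives $V_{\gamma_2}\le V_{\gamma_1}$.

Prepending $s$ to a path $p$ from $s_+^u$ shows that $V(s)\le\max\{g(s),J(p)\}$.
Taking the infimum over $p$ and $u$, and using $V\le h$ and~\eqref{eq:key}, we get
\begin{equation}\label{eq:sub}
V\le B[V]\le B_\gamma[V].
\end{equation}
So~\eqref{eq:compare} also gives $V\le V_\gamma$ for every $\gamma<1$.
\end{proof}

We next use the upper bound on the penalty.

\begin{proof}[Proof of Proposition~\ref{prop:path}]
Apply~\eqref{eq:key} and~\eqref{eq:B} to $V_\gamma=B_\gamma[V_\gamma]$.
For each $k<\tau$,
\[
V_\gamma(s_k)\le\max\{g(s_k),V_\gamma(s_{k+1})\}+(1-\gamma)(h-g)(s_k).
\]
Start from $V_\gamma(s_\tau)\le h(s_\tau)$ and substitute for $k=\tau-1,\dots,0$, using $\max\{a,b+e\}\le\max\{a,b\}+e$ for $e\ge0$.
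The maxima combine into~\eqref{eq:payoff}, and the penalties add.
\end{proof}

It remains to pass from values to sets.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The sets $\RA_\gamma$ are nested by Proposition~\ref{prop:order}, and they contain $\{h\le0\}$ because $V_\gamma\le h$.
If $V(s)<0$, some path from $s$ has negative payoff, and Proposition~\ref{prop:path} gives $V_\gamma(s)<0$ for $\gamma$ near $1$.
Every state outside $\Lim$ has $h>0$ and $V\ge0$.
At such a state, $V_\gamma\ge V$ together with~\eqref{eq:shift} and~\eqref{eq:sub} gives
\[
V_\gamma=B_\gamma[V_\gamma]\ge B_\gamma[V]\ge(1-\gamma)h+\gamma V>0 .
\]
Thus $\bigcup_{\gamma<1}\RA_\gamma=\Lim\subseteq\RA$.

(b) Suppose that $\Lim$ is dense in $\RA$.
Let $E\subseteq\RA$ be bounded and let $\delta>0$.
By (a), the open sets $\{x\in\R^n:d(x,\RA_\gamma)<\delta\}$ increase with $\gamma$ and cover the closure of $E$ in $\R^n$.
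This closure is compact, so one of these sets contains $E$, as do all later ones.
Conversely, $d(s,\Lim)\le d(s,\RA_\gamma)$, so convergence forces $d(s,\Lim)=0$ for every $s\in\RA$.

(c) Every neighborhood of a point of $\RA$ contains a nonempty open set that lies in $\RA$.
On that set $V$ is nonpositive and, by hypothesis, not identically zero.
So the neighborhood meets $\{V<0\}\subseteq\Lim$.
\end{proof}

\end{document}
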